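\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Randomness Helps Speed: A Heavy-Tailed Learning Rate Scheduler\\ for SGD at Every Order of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devapriya et al.\ proposed drawing the learning rate of stochastic gradient descent (SGD) at random, and studied its convergence under strict saddle and local strong convexity assumptions. We show that a different random schedule needs neither assumption and speeds SGD up by a polynomial factor. The rate is drawn from a truncated Pareto law and held for a block of steps. Fix the dimension $d$ and any $\kappa>0$. If the objective has a Lipschitz $p$-th derivative, plain SGD with this schedule reaches an $\epsilon$-stationary point in $\epsilon^{-3-1/p-\kappa}$ steps. With a bounded sublevel set, $\epsilon^{-2-d/p-\kappa}$ steps suffice. The point is second-order stationary if the noise excites negative curvature. In particular, on every $C^\infty$ coercive objective, however degenerate, the exponent is arbitrarily close to $2$, the exponent for a strongly convex quadratic. The best earlier exponent for plain SGD was $3.5$. We also show that no learning rate rule improves on $3+1/p$, and that non-increasing schedules cannot go below $10/3$ at any order of smoothness. Our constants depend on $d$ and are not explicit.
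\end{abstract}

\section{Introduction}
Plain SGD leaves one choice to the user, namely the sequence of learning rates. In practice this sequence often rises and falls, as in the cyclic scheduler of Smith \cite{smith} and the warm restarts of Loshchilov and Hutter \cite{sgdr}. The classical non-convex guarantee, $O(\epsilon^{-4})$ steps to reach gradient norm $\epsilon$, is obtained with a constant rate \cite{ghadimi}.

Polynomial-time escape from saddle points was proved by Ge et al.\ \cite{ge} for SGD with added noise. Daneshmand et al.\ \cite{cnc} replaced the added noise by a condition on the stochastic gradients and an occasional large step. Jin et al.\ \cite{jin} obtained a second-order stationary point in $\tilde O(\epsilon^{-4})$ steps. Fang et al.\ \cite{fang} obtained $\tilde O(\epsilon^{-3.5})$ for an average of the iterates, assuming a Lipschitz Hessian, Lipschitz stochastic gradients and dispersive noise. To our knowledge, this is the best published bound for plain SGD without conditions on the shape of the objective. For analytic objectives there are also asymptotic rates, which depend on the \L{}ojasiewicz exponent \cite{tadic}.

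Smaller exponents have come from changing the algorithm. Variance reduction gives $\tilde O(\epsilon^{-3})$ when each sample is smooth and can be evaluated at two points \cite{spider}. He \cite{he} reaches a first-order stationary point in $\tilde O(\epsilon^{-3-1/p})$ steps under a Lipschitz $p$-th derivative, using normalization, momentum and $p-1$ extrapolated queries per step. With exact gradients, step sizes alone are known to accelerate descent, both when random \cite{altschuler} and when adaptive \cite{hejiang,liu}.

Our starting point is the probabilistic learning rate scheduler (PLRS) of Devapriya et al.\ \cite{plrs}, which draws every rate uniformly from an interval. Their convergence result has three parts, covering large gradients, strict saddles and strongly convex minima. It does not show that a random rate is faster than a constant one.

\subsection{Motivation}
Consider $f(y,z)=-Gz+\frac12(a^2+z^2)\norm{y}^2$ with $G$ and $a$ small. A small rate moves slowly down the valley $y=0$. A large rate keeps $\norm{y}^2$ large, and the term $z^2\norm{y}^2$ then holds $z$ near $0$. To pass this trap quickly, the rate must first fall and then rise. An objective may have traps at many scales, in places the scheduler cannot know. A heavy-tailed random rate falls and rises at all scales, and we prove that this is enough.

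\subsection{Our contributions}
\begin{enumerate}
\item We define a heavy-tailed learning rate scheduler (HLRS). It uses no gradients, function values, Lipschitz constants or noise levels.
\item We prove that SGD with HLRS reaches a second-order stationary point in $\epsilon^{-3-1/p-\kappa}$ steps, or $\epsilon^{-2-d/p-\kappa}$ steps with a bounded sublevel set (Theorem~\ref{th:main}). The first exponent is below $3.5$ for every $p\ge3$. The second is below the exponent of \cite{he} for $p\ge d$, and below that of \cite{spider} for $p>d$.
\item We prove that the exponent $3+1/p$, and the limiting exponent $2$, are optimal among all learning rate rules. On sufficiently smooth objectives, non-increasing schedules and PLRS with a fixed ratio $L_{max}/L_{min}$ are polynomially slower (Theorem~\ref{th:lower}).
\end{enumerate}

\section{Heavy-tailed learning rate scheduler}
We minimize $f:\R^d\to\R$ by the plain update
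\begin{equation}\label{update}
x_{t+1}=x_t-\eta_{t+1}\big(\nabla f(x_t)+\xi_t\big),
\end{equation}
where $\xi_t$ is the gradient noise. The scheduler takes an accuracy $\epsilon$, an integer $p\ge2$ and a slack $\kappa\in(0,1]$, and sets
\[
m=\lceil160/\kappa\rceil,\qquad n=\lceil\epsilon^{-2-\kappa/2}\rceil,\qquad L_{min}=n^{-1},\qquad L_{max}=n^{-(p+1)/(2p)}.
\]
The steps are divided into consecutive \emph{blocks} of $n$ steps. Every step of block $j$ uses the rate
\begin{equation}\label{hlrs}
\bar\eta_j=\min\{L_{max},\,L_{min}U_j^{-m}\},\qquad U_1,U_2,\dots\ \text{independent and uniform on }(0,1).
\end{equation}
We call \eqref{update} with these rates SGD-HLRS. Throughout, we write
\[
\mu=1/m,\qquad M=4^m,\qquad C_1=48^m,\qquad \Lambda=nL_{max}\in[n^{1/4},n^{1/2}].
\]
Since $(2+\kappa/2)(1/2-13\mu)\ge1$, we have $\epsilon\ge n^{-1/2+13\mu}$.

\begin{remark}
HLRS differs from PLRS in two ways: a sample is held for $n$ steps, and it is spread over many orders of magnitude. Most blocks use a very small rate, while a few blocks contribute most of $\sum_t\eta_t$.
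\end{remark}

\section{Preliminaries and definitions}
We write $H(x)=\nabla^2f(x)$ and $S_t=\eta_1+\dots+\eta_t$.

\begin{definition}
A point $x$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) if $\norm{\nabla f(x)}\le\epsilon$. It is an $\epsilon$-second-order stationary point ($\epsilon$-SOSP) if also $\lambda_{min}(H(x))\ge-\sqrt\epsilon$.
\end{definition}

\begin{definition}
A run of iterates $x_s,\dots,x_t$ has \emph{duration} $S_t-S_s$ and \emph{drop} $f(x_s)-f(x_t)$.
\end{definition}

\begin{definition}
The \emph{segments of level $k$} are the successive groups of $4^k$ blocks. For $k\ge1$, each consists of four \emph{children} of level $k-1$. A segment of level $k$ is \emph{regular} if its duration is at most $C_1M^k$ and one of its blocks has duration at least $M^k/C_1$. It is \emph{good} if it is regular and, when $k\ge1$, at least three of its children are good.
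\end{definition}

\begin{definition}
Let $k_1\le k_*$ be the largest integers with $M^{k_1}\le n^{1/4-4\mu}$ and $M^{k_*}\le\Lambda n^{-4\mu}$, and put
\[
E_k=n^{-1+7\mu}(M/4)^k .
\]
An \emph{epoch} is a segment of level $k_*$. A \emph{quiet segment} is a good segment of level $k_1$ with drop less than $n^\mu E_{k_1}$.
\end{definition}

For $k\le k_*$ we have $4^k=M^{\mu k}\le n^{\mu/2}$, and hence
\begin{equation}\label{Ek}
n^{-1+6.5\mu}M^k\le E_k\le n^{-1+7\mu}M^k .
\end{equation}

All results are for sufficiently small $\epsilon$, that is, large $n$. This threshold, the constants $c,C$, and the bounds in $O(\cdot)$ and $o(\cdot)$ depend only on $d,p,\kappa$ and the constants in the assumptions below. \emph{With high probability} means with probability at least $1-e^{-c\log^2n}$. Only the first $n^2$ steps of SGD-HLRS are considered.

\section{Proof of convergence}
Let $\mathcal F_t$ be generated by all the $U_j$ and by $\xi_0,\dots,\xi_{t-1}$.

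\begin{assumption}
Conditions \textbf{A1}--\textbf{A4} are always in force. The last two are used only where stated.
\begin{itemize}
\item[\textbf{A1}] $\nabla f$ is $\beta$-Lipschitz, where $\beta\ge1$.
\item[\textbf{A2}] $\nabla^2f$ and $\nabla^pf$ are $\rho$-Lipschitz.
\item[\textbf{A3}] $\E[\xi_t\mid\mathcal F_t]=0$ and $\norm{\xi_t}\le Q$.
\item[\textbf{A4}] $f(x_0)-\inf f\le B$.
\item[\textbf{A5}] Whenever $\lambda_{min}(H(x_t))\le-\sqrt\epsilon/4$, this eigenvalue has a unit eigenvector $e$ with $e^T\E[\xi_t\xi_t^T\mid\mathcal F_t]\,e\ge\sigma^2>0$.
\item[\textbf{A6}] The set $\{f\le f(x_0)+1\}$ lies in a ball of radius $D$.
\end{itemize}
\end{assumption}

\begin{remark}
\textbf{A5} is a version of the correlated negative curvature condition of \cite{cnc}. No such condition appears in \cite{plrs}, but Theorem~2 there cannot hold without one: if the noise vanishes and $x_0$ is an exact saddle, the iterates never move.
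\end{remark}

The schedule enters the analysis through the next lemma.

\begin{lemma}\label{lem:good}
A segment of level $k\le k_*$ is good with probability at least $11/12$.
\end{lemma}
\begin{proof}
Put $N=4^k$, so that $M^k=N^m\le\Lambda$. Block $j$ has duration $\min\{\Lambda,U_j^{-m}\}$. With probability at least $1-1/48$, no $U_j$ in the segment is below $1/(48N)$. The sum of $U_j^{-m}\mathbf 1\{U_j\ge1/(48N)\}$ has mean at most $C_1M^k/(48(m-1))$. With probability at least $1-e^{-48}$, some $U_j$ is at most $48/N$. By Markov's inequality, the segment fails to be regular with probability at most $1/24$. So the probability $q_k$ that it is not good satisfies $q_0\le1/24$ and $q_k\le1/24+6q_{k-1}^2$. Induction gives $q_k\le1/12$.
\end{proof}

Let $\mathcal E$ be the event that
\begin{equation}\label{noise}
\Big\lVert\sum_{i=s}^{t-1}\eta_{i+1}\xi_i\Big\rVert^2\le\log^2n\sum_{i=s}^{t-1}\eta_{i+1}^2\qquad\text{for all }s<t\le n^2 .
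\end{equation}
Azuma's inequality, applied to each coordinate given the schedule, shows that $\mathcal E$ fails with probability at most $2dn^4e^{-\log^2n/(2dQ^2)}$.

Each epoch falls under one of three cases. \textbf{B1:} it is not good. \textbf{B2:} it is good and contains no quiet segment. \textbf{B3:} it is good and contains a quiet segment. The first theorem holds for every run of iterates, and limits the loss in case \textbf{B1}.

\begin{theorem}\label{th:descent}
On $\mathcal E$, for all $s<t$,
\[
f(x_t)-f(x_s)+\frac{\norm{x_t-x_s}^2}{4(S_t-S_s)}\le n^\mu\sum_j\bar\eta_j,
\]
where the sum has one term for each block containing a step between $s$ and $t$.
\end{theorem}

This is an ``improve or localize'' inequality in the sense of \cite{jin}; see also \cite{fang}. The gain is in the error term. Summing the usual one-step bound over a block of rate $\eta$ gives an error of order $n\eta^2$, whereas here it is $n^\mu\eta$. The proof is in Appendix~\ref{ap:descent}.

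The second theorem treats case \textbf{B2}. One level up, a segment has four times as many steps, but its guaranteed drop is $M/4$ times as large.

\begin{theorem}\label{th:amplify}
Let $A\in\{1,n^\mu\}$ and $0\le k_0\le k\le k_*$. On $\mathcal E$, take a good segment of level $k$ in which every good segment of level $k_0$ has drop at least $n^\mu AE_{k_0}$. Then its own drop is at least $AE_k$. In particular, an epoch in case \textbf{B2} has drop at least $E_{k_*}$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
Take a sequence of smallest counterexamples, replace $f$ by its Taylor polynomial, and rescale time, space and value. The noise tends to zero, although the coefficients of the polynomials may diverge. The good subsegments produce a Cantor set of times along which the limiting value decreases at an infinite rate. Lemma~\ref{lem:limit} shows that this cannot happen on any uncountable set of times. The full proof is in Appendix~\ref{ap:amplify}.
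\medskip

Lemma~\ref{lem:limit} is an analogue of the projection formula of Bolte et al.\ \cite{bolte}, which Davis et al.\ \cite{davis} applied to stochastic subgradient methods. Lai and Song \cite{lai} and Chzhen and Schechtman \cite{chzhen} give quantitative stratification arguments for a fixed tame function. We need uniformity over polynomials with unbounded coefficients, and obtain it from the Lipschitz selection theorem of Fefferman and Shvartsman \cite{fs}.

The third theorem treats case \textbf{B3} and is proved in Appendix~\ref{ap:quiet}.

\begin{theorem}\label{th:quiet}
With high probability, every quiet segment has a block whose first iterate is an $\epsilon$-FOSP. Under \textbf{A5}, that iterate is an $\epsilon$-SOSP.
\end{theorem}

Together the three cases give the main result. It and its corollary are proved in Appendix~\ref{ap:main}.

\begin{theorem}[Main result]\label{th:main}
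Assume \textbf{A1}--\textbf{A4}. With high probability, SGD-HLRS reaches an $\epsilon$-FOSP within
\[
T=\epsilon^{-3-1/p-\kappa}
\]
steps, without leaving $\{f\le f(x_0)+1\}$ beforehand. Under \textbf{A6}, the same holds with $T=\epsilon^{-2-d/p-\kappa}$. Under \textbf{A5}, both statements hold with $\epsilon$-SOSP in place of $\epsilon$-FOSP.
\end{theorem}

\begin{corollary}\label{cor:smooth}
Let $f$ be any $C^\infty$ function for which $\{f\le f(x_0)+3\}$ is bounded, and assume only \textbf{A3}. Take $p\ge\max\{2,d/\kappa\}$. For $\epsilon$ below a threshold that may depend on $f$ and $x_0$, SGD-HLRS reaches an $\epsilon$-FOSP within $\epsilon^{-2-2\kappa}$ steps with high probability. Under \textbf{A5}, it reaches an $\epsilon$-SOSP.
\end{corollary}

\section{Comparison with other schedulers}
The following bounds hold for every realization of the noise and every sequence of rates of the stated type. They therefore cover random and adaptive rules. The proof is in Appendix~\ref{ap:lower}.

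\begin{theorem}\label{th:lower}
Fix $d\ge3$, $p\ge2$ and $K\ge1$, and let all rates lie in $[0,1/4]$. For each lower bound in Table~\ref{tab} and each small $\epsilon$, there are an objective, an initial point and a stochastic gradient oracle on which \eqref{update} needs that many steps to reach an $\epsilon$-FOSP. They satisfy the assumptions heading the column, with constants independent of $\epsilon$. The instances for arbitrary rates also satisfy \textbf{A5}.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Learning rates & \textbf{A1}--\textbf{A4} & \textbf{A1}--\textbf{A4} and \textbf{A6}\\
\midrule
All in some interval $[L,KL]$ (constant, PLRS) & $\Omega(\epsilon^{-4})$ & $\Omega(\epsilon^{-3})$\\
$\eta_t\le K\eta_s$ for $s\le t$ (e.g.\ non-increasing) & $\Omega(\epsilon^{-10/3})$ & $\Omega(\epsilon^{-7/3})$\\
Arbitrary & $\Omega(\epsilon^{-3-1/p})$ & $\Omega(\epsilon^{-2})$\\
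\midrule
HLRS (upper bound) & $\epsilon^{-3-1/p-\kappa}$ & $\epsilon^{-2-d/p-\kappa}$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of steps of plain SGD.}\label{tab}
\end{table}

\subsection{Limitations}
The threshold on $\epsilon$ comes from compactness arguments, and we have no explicit bound on its dependence on $d$. The notation of \cite{plrs} also hides $d$, but the bounds of \cite{fang,spider,he} depend on it at most polylogarithmically. For $p=2$ and $d\ge3$ we do not improve the exponent of \cite{fang}. We do not know whether $2+d/p$ is optimal for finite $p$. The guarantee concerns some iterate, not the last one. We report no experiments, and the value of $m$ was chosen for the proof.

\section{Concluding remarks}
In fixed dimension, a random learning rate that ignores the trajectory lets plain SGD exploit every order of smoothness. On smooth coercive objectives it removes the cost of degenerate critical points, up to an arbitrarily small power of $\epsilon$. Explicit constants and their dependence on the dimension remain open.

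\begin{thebibliography}{99}\small
\bibitem{altschuler} J.~Altschuler and P.~Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
\bibitem{bolte} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18, 2007.
\bibitem{chzhen} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem{cnc} H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann. Escaping saddles with stochastic gradients. \emph{ICML}, 2018.
\bibitem{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem{plrs} D.~Devapriya, T.~Tholeti, J.~Suresh, and S.~Kalyani. Randomness helps rigor: A probabilistic learning rate scheduler bridging theory and deep learning practice. arXiv:2407.07613, 2024.
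\bibitem{vdd} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{fang} C.~Fang, Z.~Lin, and T.~Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. \emph{COLT}, 2019.
\bibitem{fs} C.~Fefferman and P.~Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.}, 28, 2018. arXiv:1801.00325.
\bibitem{ge} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{hejiang} Chang He and X.~Jiang. Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917, 2026.
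\bibitem{he} Chuan He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488, 2024.
\bibitem{jin} C.~Jin, P.~Netrapalli, R.~Ge, S.~Kakade, and M.~Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. \emph{J. ACM}, 68, 2021.
\bibitem{lai} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
\bibitem{liu} Y.~Liu, Z.~Zeng, and J.~Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.
\bibitem{sgdr} I.~Loshchilov and F.~Hutter. SGDR: Stochastic gradient descent with warm restarts. \emph{ICLR}, 2017.
\bibitem{marker} D.~Marker and C.~Steinhorn. Definable types in o-minimal theories. \emph{J. Symbolic Logic}, 59, 1994.
\bibitem{smith} L.~Smith. Cyclical learning rates for training neural networks. \emph{WACV}, 2017.
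\bibitem{tadic} V.~Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.}, 125, 2015.
\bibitem{yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
\bibitem{young} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67, 1936.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Additional results needed to prove Theorems \ref{th:descent}, \ref{th:amplify} and \ref{th:main}}
This appendix is deterministic. The letter $P$ denotes a polynomial on $\R^d$ of degree at most $p$, identified with its coefficient vector. No bound on the coefficients is assumed.

\subsection{Semialgebraic sets}
We use the following standard facts \cite{vdd}.
\begin{itemize}
\item Conditions built from polynomial inequalities with real quantifiers are semialgebraic.
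\item A semialgebraic set is a finite disjoint union of $C^1$ cells. These can be chosen compatible with given semialgebraic subsets, and so that given semialgebraic functions are $C^1$ on each cell. A cell is a submanifold, semialgebraically $C^1$-diffeomorphic to an open cube or a point. A cell in $\R^{d+1}$ is either the graph of a $C^1$ function over a cell $Z_0\subset\R^d$, or an open subset of $Z_0\times\R$.
\item In a semialgebraic family of sets, the number of connected components is bounded.
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic function of one variable grows at most polynomially at infinity.
\end{itemize}

\begin{lemma}\label{lem:log}
Let $\psi(\pi,s)$ be a semialgebraic function on $\R^k\times[0,1]$, and let $\ell>0$. There is $L$ such that, for every $\pi$, the derivative $\partial_s\psi$ exists and satisfies $|\partial_s\psi|\le L|\psi|$ outside a set of $s$ of measure at most $\ell$.
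\end{lemma}
\begin{proof}
Up to finitely many points, the exceptional set is the set $X_{\pi,L}$ of $s$ near which $\psi(\pi,\cdot)$ is $C^1$ and $|\partial_s\psi|>L|\psi|>0$. It has at most $K$ components, with $K$ independent of $\pi$ and $L$. If the lemma fails, then for every $L$ some $X_{\pi,L}$ contains a closed interval of length $\ell/K$. The ratio of the larger to the smaller endpoint value of $|\psi|$ on such an interval is at least $e^{L\ell/K}$. The infimum of this ratio over all such $\pi$ and intervals is a finite semialgebraic function of $L$. It cannot grow exponentially.
\end{proof}

The next lemma is a special case of definability of types \cite{marker}. We include a direct proof.

\begin{lemma}\label{lem:type}
Let $X\subset\R^k\times\R^l$ be semialgebraic, and let $(\pi_\nu)$ be any sequence in $\R^k$. Along a subsequence, the truth value of $(\pi_\nu,z)\in X$ is eventually constant for each $z$, and the set of $z$ for which it is eventually true is semialgebraic.
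\end{lemma}
\begin{proof}
It suffices to treat the sign of $q_\nu(z)$, where the $q_\nu$ lie in a finite-dimensional inner product space $V$ of polynomials. We use induction on $\dim V$. If $q_\nu=0$ infinitely often, we are done. Otherwise, pass to a subsequence with $q_\nu/\norm{q_\nu}\to q$. Where $q(z)\ne0$, the eventual sign is that of $q(z)$. Where $q(z)=0$, we may replace $q_\nu$ by its projection onto $q^\perp$, and the induction hypothesis applies.
\end{proof}

\subsection{Lipschitz vector fields}
\begin{definition}
Let $z,u\in\R^{d+1}$ and $\alpha,\theta>0$. The tuple $(P,z,u,\alpha,\theta)$ is \emph{liftable} if, for any $2^d$ points $y_i\in\R^d$ (not necessarily distinct) with $\norm{(y_i,P(y_i))-z}\le\theta$, there are $v_i\in\R^d$ with
\begin{equation}\label{lift}
\norm{(v_i,\,v_i\cdot\nabla P(y_i))-u}\le\alpha,\qquad\norm{v_i-v_j}\le\theta^{-1}\norm{y_i-y_j}.
\end{equation}
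\end{definition}

This is a semialgebraic condition on the tuple.

Fefferman and Shvartsman \cite[Theorem 1.1]{fs} proved the following. Let $F$ assign a nonempty compact convex subset of $\R^d$ to each point of a metric space. If every restriction of $F$ to at most $2^d$ points has an $L$-Lipschitz selection, then $F$ has a $K_dL$-Lipschitz selection, where $K_d$ depends only on $d$.

The first condition in \eqref{lift} defines a compact convex set. So for a liftable tuple, \eqref{lift} can be met on \emph{any number} of points, with $K_d\theta^{-1}$ in place of $\theta^{-1}$. We refer to this as the selection theorem.

\begin{lemma}\label{lem:curve}
Let $z:[0,1]\to\R^{d+1}$ be a semialgebraic $C^1$ curve, and let $\alpha>0$. There is $\theta>0$ such that, for every $P$, the set of $s$ for which $(P,z(s),z'(s),\alpha,\theta)$ is not liftable has measure at most $1/2$.
\end{lemma}
\begin{proof}
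Where the tuple is not liftable, choose points $y_i(P,\theta,s)$ that witness this, semialgebraically. Put $y_i=0$ elsewhere. Apply Lemma~\ref{lem:log}, with $\pi=(P,\theta)$, to every coordinate of $y_i-y_j$ and of $(y_i,P(y_i))-z(s)$. This gives $L$, independent of $(P,\theta)$, for which the exceptional sets have total measure at most $1/2$.

Set $\theta=\min\{1,\alpha\}/L$. Suppose the tuple is not liftable at a non-exceptional $s$. Then $v_i=\partial_sy_i$ satisfies
\[
\norm{(v_i,\,v_i\cdot\nabla P(y_i))-z'(s)}\le L\theta\le\alpha,\qquad\norm{v_i-v_j}\le L\norm{y_i-y_j}.
\]
This gives \eqref{lift}, contrary to the choice of the $y_i$.
\end{proof}

\subsection{Perturbed gradient paths}
\begin{definition}
Let $\delta\le1$. A \emph{$(P,\delta)$-path} is a sequence $(s_i,x_i,c_i)_{i=0}^N$ in $\R\times\R^d\times\R$, with $0=s_0<\dots<s_N\le1$, that has the following properties. Put $Y_j=-\sum_{i<j}(s_{i+1}-s_i)\nabla P(x_i)$. For all $i$ in (P1), and for all $i<j$ with $h=s_j-s_i$ in (P2) and (P3),
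\begin{align}
|c_i-P(x_i)|&\le\delta,\tag{P1}\\
\norm{(x_j-x_i)-(Y_j-Y_i)}^2&\le\delta h^{1+\mu},\tag{P2}\\
c_j-c_i+\norm{x_j-x_i}^2/(4h)&\le h^\mu.\tag{P3}
\end{align}
\end{definition}

Suppose $s_b-s_a\le h$, and put $W=c_a-c_b+3h^\mu\ge2h^\mu$. For $a\le i\le j\le b$,
\begin{equation}\label{osc}
c_b-h^\mu\le c_i\le c_a+h^\mu,\qquad\norm{x_j-x_i}\le2\sqrt{hW},\qquad\norm{Y_j-Y_i}\le3\sqrt{hW}.
\end{equation}
The first two bounds use only (P3), and the third then follows from (P2). The next estimate follows the method of Young \cite{young}.

\begin{lemma}\label{lem:sew}
On a $(P,\delta)$-path, let $s_b-s_a\le h$, and let $\norm{v_i-v_j}\le L\norm{x_i-x_j}$ for $a\le i,j\le b$. Put $C_\mu=2/(1-2^{-\mu})$. Then
\[
I(a,b):=\sum_{i=a}^{b-1}(v_i-v_a)\cdot(Y_{i+1}-Y_i)\quad\text{satisfies}\quad|I(a,b)|\le24Lh\,(c_a-c_b+C_\mu h^\mu).
\]
\end{lemma}
\begin{proof}
We use induction on $b-a$, the case $a=b$ being trivial. Choose $u$ with $s_u\le(s_a+s_b)/2<s_{u+1}$. Then
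\[
I(a,b)=I(a,u)+I(u+1,b)+(v_u-v_a)\cdot(Y_{u+1}-Y_u)+(v_{u+1}-v_a)\cdot(Y_b-Y_{u+1}).
\]
By \eqref{osc}, the last two terms contribute at most $12LhW$. Apply the induction hypothesis with $h/2$ to the first two terms, and use $c_{u+1}-c_u\le h^\mu$. The total is at most $24Lh\,(c_a-c_b+(2+2^{-\mu}C_\mu)h^\mu)$, and $2+2^{-\mu}C_\mu=C_\mu$.
\end{proof}

\subsection{Limits of paths}
Along a gradient flow with velocity $w$, the value changes at the rate $-\norm{w}^2$. The key lemma says that a limit of paths obeys this law somewhere in every uncountable set of times.

\begin{lemma}\label{lem:limit}
Take $(P_\nu,\delta_\nu)$-paths with $\delta_\nu\to0$. Suppose that, as finite subsets of $\R^{d+2}$, they converge in Hausdorff distance to a compact set $\Gamma$. Let $\mathcal T\subset\Gamma$ be uncountable, with distinct time coordinates. Then there are points $(s^j,x^j,c^j)\to(s,x,c)$, all in $\mathcal T$ and with $s^j\ne s$, and a vector $w\in\R^d$, such that
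\[
\frac{x^j-x}{s^j-s}\to w,\qquad\frac{c^j-c}{s^j-s}\to-\norm{w}^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a partition.} Apply Lemma~\ref{lem:type} to liftability and pass to the subsequence. Call $u$ \emph{admissible at $z$} if for every $\alpha>0$ there is $\theta>0$ such that $(P_\nu,z,u,\alpha,\theta)$ is liftable for all large $\nu$. This is a semialgebraic condition. We claim that $\R^{d+1}$ is a finite union of cells whose tangent vectors are all admissible.

The zero vector is always admissible, so cells of dimension zero qualify. Let $Z$ be a cell of positive dimension, and let $Z'$ be the set of its points that have a non-admissible tangent vector. It suffices to show that $Z'$ has empty interior in $Z$. Indeed, after decomposing $Z$ compatibly with $Z'$, the cells of full dimension then qualify, and the others are handled by induction on the dimension.

Suppose $Z'$ has interior. On an open subset of $Z$ we can then choose continuous semialgebraic witnesses $u(z)\in T_zZ$ and $\alpha(z)>0$. Take a semialgebraic $C^1$ curve $z(s)$, $0\le s\le s_0$, in this subset with $z'(0)=u(z(0))$. For small $s_0$, there is $\alpha>0$ with $\alpha(z(s))\ge2\alpha$ and $\norm{z'(s)-u(z(s))}\le\alpha$ throughout. So for every $s$ and $\theta$, the tuple $(P_\nu,z(s),z'(s),\alpha,\theta)$ is eventually not liftable. By dominated convergence, the measure of the non-liftable set tends to $s_0$. This contradicts Lemma~\ref{lem:curve}, whose proof applies on $[0,s_0]$ with the bound $s_0/2$.

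\emph{Step 2: testing the path.} One of these cells, $Z$, contains $(x,c)$ for uncountably many $(s,x,c)\in\mathcal T$. An uncountable subset of $\R^{d+2}$ has a non-isolated point. So we can choose $(s^j,x^j,c^j)\to(s,x,c)$ among these points, with $h_j=|s^j-s|>0$. Put $z=(x,c)$.

Fix $(w,\zeta)\in T_zZ$ and $\alpha>0$, and take $\theta$ from admissibility. Fix a large $j$. On the $\nu$-th path, let $a<b$ index two points that tend to $(s,x,c)$ and $(s^j,x^j,c^j)$, in order of time. By \eqref{osc} and (P1), for large $\nu$ all the points $(x_i,P_\nu(x_i))$ with $a\le i\le b$ are within $\theta$ of $z$. The selection theorem gives vectors $v_i$ with Lipschitz constant $K_d/\theta$ such that
\[
\norm{v_i-w}\le\alpha,\qquad|v_i\cdot\nabla P_\nu(x_i)-\zeta|\le\alpha .
\]
Hence $\sum_{i=a}^{b-1}v_i\cdot(Y_{i+1}-Y_i)$ is within $\alpha(s_b-s_a)$ of $-\zeta(s_b-s_a)$. This sum also equals $v_a\cdot(Y_b-Y_a)+I(a,b)$. Let $\nu\to\infty$, using (P2) and Lemma~\ref{lem:sew}:
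\[
|w\cdot(x^j-x)+\zeta(s^j-s)|\le\alpha\big(\norm{x^j-x}+h_j\big)+C\theta^{-1}h_j\big(|c^j-c|+h_j^\mu\big).
\]
The last term is $o(h_j)$. Pass to a subsequence along which $(s^j-s,x^j-x)$, divided by its norm, tends to a unit vector $(\tau,w_0)$. Since $\alpha$ was arbitrary,
\begin{equation}\label{orth}
w\cdot w_0+\zeta\tau=0\qquad\text{for all }(w,\zeta)\in T_zZ .
\end{equation}

\emph{Step 3: conclusion.} Let $Z_0\subset\R^d$ be the base of $Z$, so that $w_0\in T_xZ_0$. If $Z$ were open in $Z_0\times\R$, then $(w_0,\tau)\in T_zZ$, and \eqref{orth} would read $1=0$. So $Z$ is the graph of a $C^1$ function $\phi$, and \eqref{orth} gives $\norm{w_0}^2+\tau\,d\phi_x(w_0)=0$. This forces $\tau\ne0$. The two quotients in the statement tend to $w_0/\tau$ and to $d\phi_x(w_0)/\tau=-\norm{w_0/\tau}^2$.
\end{proof}

\subsection{Values at which a path can rest}
The last lemma is a version for paths of the quantitative Sard theorem of Yomdin \cite{yomdin}.

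\begin{lemma}\label{lem:sard}
There is $K=K(d,p,\mu)$ with the following property. For every $P$, some union of $K$ unit intervals contains $c_0$ for every $(P,1)$-path with $\norm{x_0}\le1$, $s_N\ge1/2$ and $c_0-c_N\le1$.
\end{lemma}
\begin{proof}
Take $\theta$ from Lemma~\ref{lem:curve} for $z(s)=(0,s)$ and $\alpha=1/2$. Let $0<\lambda\le\min\{1,\theta/8\}$ and $R(x)=\lambda^2P(x/\lambda)$. Let $X$ be the set of $c\in\R$ for which $(R,(0,c),(0,1),1/2,\theta)$ is not liftable. It has boundedly many components. Each has length at most $1$, by Lemma~\ref{lem:curve} applied to $R$ plus a constant. So it suffices to show that $\lambda^2c_0\in X$ when $\lambda$ is a small constant.

Suppose not. By \eqref{osc}, we have $\norm{x_i}\le5$, $|P(x_i)-c_0|\le3$ and $\norm{Y_N}\le6$. Thus all the points $(\lambda x_i,R(\lambda x_i))$ are within $\theta$ of $(0,\lambda^2c_0)$. The selection theorem gives $v_i$ with
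\[
\norm{v_i}\le\tfrac12,\qquad\lambda\,v_i\cdot\nabla P(x_i)\ge\tfrac12,\qquad\norm{v_i-v_j}\le K_d\norm{x_i-x_j}.
\]
By Lemma~\ref{lem:sew},
\[
\frac1{4\lambda}\le\Big|\sum_iv_i\cdot(Y_{i+1}-Y_i)\Big|\le3+24K_d(1+C_\mu),
\]
which is false for small $\lambda$.
\end{proof}

\section{Proof of Theorem \ref{th:descent}}\label{ap:descent}
Given points $x_t$, numbers $c_t$ and a rate $\eta$, put
\[
\Phi(s,t)=c_t-c_s+\frac{\norm{x_t-x_s}^2}{2\eta(t-s)}.
\]
The Cauchy--Schwarz inequality gives $\Phi(s,t)\le\Phi(s,u)+\Phi(u,t)$ for $s<u<t$.

\begin{lemma}\label{lem:edi}
There is $C_0=C_0(d,p,\mu)$ with the following property. Suppose that, for some $P$ and $\theta>0$, a finite sequence $(x_t,c_t)$ satisfies, at all indices,
\[
|c_t-P(x_t)|\le\theta,\qquad\Phi(t,t+1)\le\theta,\qquad\Big\lVert x_t-x_s+\eta\sum_{i=s}^{t-1}\nabla P(x_i)\Big\rVert^2\le\theta\eta(t-s).
\]
Then $\Phi(s,t)\le C_0\theta(t-s)^{\mu/4}$ for all $s<t$.
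\end{lemma}
\begin{proof}
Appendix A holds for any exponent in $(0,1)$. In this proof we use it with $\mu'=\mu/4$.

Suppose that $A=\max_{s<t}\Phi(s,t)/(\theta(t-s)^{\mu'})$ tends to infinity along a sequence of examples. Restrict each example to a maximizing pair, relabelled $(0,N)$. Subadditivity gives $N\ge A$. Put
\[
E=\max\Big\{\Phi(0,N),\ \frac{\norm{x_N-x_0}^2}{2\eta N}\Big\}\ge A\theta N^{\mu'} .
\]
Translate so that $x_0=0$ and $c_0=0$. Put $s_i=i/N$, divide values by $E$ and positions by $\sqrt{E\eta N}$, and transform $P$ accordingly. Maximality gives (P3). Since $\theta/E\le h^{\mu'}/A$ for $h\ge1/N$, (P1) and (P2) hold with $\delta=1/A$.

In the new units, $\norm{x_N}^2\le2$ and $c_N+\norm{x_N}^2\ge1$. By \eqref{osc}, the paths are uniformly bounded. Pass to a subsequence on which they converge to a set $\Gamma$ and $x_N\to\bar x$. Every time in $[0,1]$ occurs in $\Gamma$. Define
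\[
F(s,x,c)=c+2\bar x\cdot x-\big(\norm{\bar x}^2+\tfrac12\big)s .
\]
On $\Gamma$ we have $F\le0$ at time $0$, and $F\ge1/2$ at some point of time $1$. By (P3) and \eqref{osc}, $F$ increases by at most $Ch^{\mu'}$ between two points of $\Gamma$ when time increases by $h>0$.

For $y\in(0,1/2)$, let $t(y)>0$ be the least time at which $\Gamma$ has a point with $F\ge y$. Comparison with earlier times shows that every point at time $t(y)$ has $F\le y$. So some point at time $t(y)$ has $F=y$, and $t(y)$ is strictly increasing in $y$. These points form an uncountable set $\mathcal T$ on which $F$ increases with time. By Lemma~\ref{lem:limit}, a sequence of difference quotients of $F$ on $\mathcal T$ tends to $-\norm{w-\bar x}^2-1/2<0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:descent}]
The left side of the claimed inequality is subadditive, so it suffices to treat $s<t$ in one block, of rate $\eta$. Put $c_i=f(x_i)$. For a step $\Delta=x_{i+1}-x_i$, \textbf{A1} and $\eta\beta\le1/2$ give
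\[
f(x_{i+1})-f(x_i)\le-\frac{\norm\Delta^2}{\eta}-\xi_i\cdot\Delta+\frac\beta2\norm\Delta^2\le-\frac{\norm\Delta^2}{2\eta}+\eta Q^2 .
\]
Thus $\Phi(i,i+1)\le\eta Q^2$.

Let $r=\eta\sqrt n\le n^{-1/(2p)}$. Consider a run that stays within $r$ of its first point, and let $P$ be the Taylor polynomial of degree $p$ there. On that ball, \textbf{A2} gives $\norm{\nabla f-\nabla P}\le\rho n^{-1/2}$ and $|f-P|\le\rho\eta$. Together with \eqref{noise}, this verifies the hypotheses of Lemma~\ref{lem:edi} with $\theta=2\eta\log^2n$. Hence $\Phi\le\eta n^{\mu/3}$ over such a run, even with one more step appended.

Cut $[s,t]$ each time the iterate moves farther than $r$ from the previous cut. This produces $J\ge0$ pieces with displacement greater than $r$, and at most one other piece. If piece $l$ has $n_l$ steps and displacement $\Delta_l$, then
\[
f(x_t)-f(x_s)+\sum_l\frac{\norm{\Delta_l}^2}{2\eta n_l}\le(J+1)\eta n^{\mu/3}.
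\]
By Cauchy--Schwarz, half of the sum is at least $\norm{x_t-x_s}^2/(4\eta(t-s))$. The other half is at least $J^2r^2/(4\eta n)=J^2\eta/4$. Finally, $(J+1)n^{\mu/3}-J^2/4\le n^{\mu/3}+n^{2\mu/3}\le n^\mu$.
\end{proof}

\section{Proof of Theorem \ref{th:amplify}}\label{ap:amplify}
We first record when a rescaled run of SGD is a path.

\begin{lemma}\label{lem:scale}
Let $E>0$, $0<\tau\le n$ and $r=\sqrt{E\tau}$, with $r^{p+1}\le n^{-\mu}E$. Let $x_a,\dots,x_b$ have duration at most $\tau$ and drop at most $E$. Suppose that $\sum_j\bar\eta_j\le n^{-5\mu}E$ over the blocks involved. Let $\norm{\bar x-x_a}\le r$, and let $\tilde f$ be the Taylor polynomial of degree $p$ at $\bar x$. Then, on $\mathcal E$, the points
\[
\Big(\frac{S_t-S_a}\tau,\ \frac{x_t-\bar x}r,\ \frac{f(x_t)-f(\bar x)}E\Big),\qquad a\le t\le b,
\]
form a $(P,o(1))$-path, where $P(x)=(\tilde f(\bar x+rx)-f(\bar x))/E$.
\end{lemma}
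\begin{proof}
Every rescaled time increment satisfies $h\ge n^{-2}$, so $h^\mu\ge n^{-2\mu}$. Theorem~\ref{th:descent} therefore gives (P3). By \eqref{osc}, the iterates stay within $5r$ of $\bar x$. There, the rescaled Taylor errors in value and in gradient are $O(r^{p+1}/E)=O(n^{-\mu})$. This gives (P1), and contributes $O(n^{-2\mu}h^2)$ to (P2). By \eqref{noise}, the noise contributes $O(n^{-5\mu}h\log^2n)=o(1)\,h^{1+\mu}$ to (P2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:amplify}]
Suppose there are counterexamples with $n\to\infty$. The objective, the realization in $\mathcal E$, and $A,k_0,k$ may vary with $n$. The hypothesis passes to good subsegments of level at least $k_0$. So we may assume that the segment has drop less than $E=AE_k$, while each good subsegment of level $k'\in[k_0,k)$ has drop at least $AE_{k'}$.

By regularity and \eqref{Ek}, the rates of its blocks sum to at most $C_1M^k/n\le C_1n^{-6.5\mu}E$. By Theorem~\ref{th:descent}, $f$ rises by at most $o(E)$ over any part of the segment. The segment contains a good segment of level $k_0$, so $E\ge n^\mu AE_{k_0}-o(E)$. Hence $k-k_0\to\infty$.

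Put $\tau=C_1M^k$ and $r=\sqrt{E\tau}$. From $E\le n^{-1+8\mu}M^k$ and $M^k\le\Lambda n^{-4\mu}$ we get
\[
r^{p+1}/E=E^{(p-1)/2}\tau^{(p+1)/2}\le C\,(\Lambda n^{-4\mu})^p\,n^{(-1+8\mu)(p-1)/2}=Cn^{-4\mu}.
\]
Apply Lemma~\ref{lem:scale}, with $\bar x$ the first iterate of the segment. By \eqref{osc}, the paths are uniformly bounded, so a subsequence converges to a set $\Gamma$.

In each good segment of positive level, choose three good children and call them left, middle and right. A finite word in the letters left and right then names a good subsegment, once $n$ is large. By a diagonal argument, we may assume that the rescaled first point of each named subsegment converges to a point of $\Gamma$. For each infinite word, choose an accumulation point of the limits belonging to its prefixes. Let $\mathcal T\subset\Gamma$ be the set of chosen points.

Take two infinite words that share exactly their first $j$ letters. Their longer prefixes name subsegments of one good segment of level $k-j$, on opposite sides of its middle child. So the times of the two points differ by at least $C_1^{-2}M^{-j-1}$ and at most $M^{-j}$. The value at the later point is lower by at least $E_{k-j-1}/E_k=(4/M)^{j+1}$, because all rises vanish in the limit.

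Thus $\mathcal T$ is uncountable and has distinct times. The difference quotient of the value between two such points is at most $-4^{j+1}/M$. As the time difference tends to zero, $j\to\infty$ and the quotient tends to $-\infty$. This contradicts Lemma~\ref{lem:limit}.

The statement about case \textbf{B2} is the choice $A=1$, $k_0=k_1$, $k=k_*$.
\end{proof}

\section{Proof of Theorem \ref{th:quiet}}\label{ap:quiet}
Put $\gamma=\sqrt\epsilon/2\ge n^{-1/4+6\mu}$ and $r=n^{-1/4}\log n=o(\gamma)$.

\begin{lemma}\label{lem:escape}
Assume \textbf{A5}. Let a block of rate $\eta\ge n^{-3/4-5\mu}$ start at $x_s$, where $\lambda_{min}(H(x_s))\le-\gamma$. Given $\mathcal F_s$, the block stays within $r$ of $x_s$ with probability at most $2^{-n^{\mu/2}}$.
\end{lemma}
\begin{proof}
Let $H=H(x_s)$, and let $\Pi$ project onto its eigenspaces with eigenvalue at most $-\gamma/2$. Consider a step with $\norm{x_t-x_s}\le r$. Expectations below are conditional on $\mathcal F_t$.

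We have $\lambda=\lambda_{min}(H(x_t))\le-3\gamma/4$, so \textbf{A5} provides an eigenvector $e$. Since $\norm{(H-\lambda I)e}\le\rho r$, we get $\norm{(I-\Pi)e}\le4\rho r/\gamma=o(1)$. Therefore $\E\norm{\Pi\xi_t}^2\ge\sigma^2/2$.

Put $u_t=\Pi(x_t-x_s)+H^{-1}\Pi\nabla f(x_s)$, with the inverse taken on the range of $\Pi$. Then
\[
u_{t+1}=u_t-\eta(Hu_t+b_t+\Pi\xi_t),\qquad\norm{b_t}\le\rho r^2,
\]
with $b_t$ measurable with respect to $\mathcal F_t$. Since $\eta\gamma\ge n^{-1+\mu}$, we have $\norm{b_t}^2=o(\eta\gamma)$.

Let $a^2=\eta\gamma^{-1}\log n$, $V_t=a^2+\norm{u_t}^2$ and $\Delta=V_{t+1}-V_t$. Then
\[
\E\Delta\ge\eta\gamma\norm{u_t}^2-2\eta\norm{u_t}\norm{b_t}+\tfrac12\eta^2\sigma^2\ge\tfrac12\eta\gamma\norm{u_t}^2+\tfrac14\eta^2\sigma^2 .
\]
Also $|\Delta|\le C\eta(\norm{u_t}+\norm{u_t}^2+\eta)=o(V_t)$. Using $\eta=o(\gamma)$,
\[
\Delta^2/V_t\le C\eta^2\big(\norm{u_t}^2/a^2+\norm{u_t}^2+\eta^2/a^2\big)=o(\eta\gamma)\norm{u_t}^2+o(\eta^2).
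\]
Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, these bounds give
\[
\E\log V_{t+1}-\log V_t\ge c\,\eta\gamma/\log n .
\]

Now $\sqrt{V_t}$ is a $1$-Lipschitz function of $x_t$, and it is at least $a\ge n^{-1/2}$. So $\log V_t$ varies by $O(\log n)$, up to and including the step that leaves the ball. By optional stopping, from any time before exit, the expected number of further steps of the block until exit is at most $Cn^{1-\mu}\log^2n$. Each stretch of twice this length is survived with conditional probability at most $1/2$. The block contains at least $n^{\mu/2}$ disjoint such stretches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:quiet}]
Work on $\mathcal E$. Take a good segment of level $0$. It is a block of rate $\eta\in[1/n,C_1/n]$. Suppose it starts at $x_s$ with $G=\norm{\nabla f(x_s)}\ge n^{-1/2+5\mu}$. Choose $\ell\le n$ with $h=\eta\ell\in[1/(8\beta),1/(4\beta)]$, and let $R=\max_{i\le\ell}\norm{x_{s+i}-x_s}$. By \eqref{noise}, the partial sums of the noise are $o(G)$. So \textbf{A1} gives
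\[
R\le hG+R/4+o(G),\qquad\norm{x_{s+\ell}-x_s}\ge hG-R/4-o(G)\ge hG/2 .
\]
By Theorem~\ref{th:descent}, the drop of the block is at least $G^2/(128\beta)-2C_1n^{\mu-1}\ge n^{2\mu}E_0$.

If this held for every good block of a quiet segment, Theorem~\ref{th:amplify} with $A=n^\mu$ and $k_0=0$ would give that segment a drop of at least $n^\mu E_{k_1}$. So some block of a quiet segment starts at a point with gradient norm below $n^{-1/2+5\mu}\le\epsilon$.

Now assume \textbf{A5}. A quiet segment has drop at most $n^{-3/4+4\mu}$ and duration at most $C_1n^{1/4-4\mu}$. By Theorem~\ref{th:descent}, its diameter is $O(n^{-1/4})$, which is less than $r$. By regularity, one of its blocks has rate at least $n^{-3/4-5\mu}$. Apply Lemma~\ref{lem:escape} with a union bound over all blocks. With high probability, this block starts at a point where $\lambda_{min}(H)>-\gamma$. Every iterate of the segment then satisfies $\lambda_{min}(H)\ge-\gamma-\rho r\ge-\sqrt\epsilon$.
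\end{proof}

\section{Proof of Theorem \ref{th:main} and Corollary \ref{cor:smooth}}\label{ap:main}
\begin{proof}[Proof of Theorem~\ref{th:main}]
By Theorem~\ref{th:quiet}, it suffices to find a quiet segment. Put $E_*=E_{k_*}$. By \eqref{Ek},
\[
n^{2.5\mu}L_{max}/M\le E_*\le1 .
\]
An epoch has at most $n^{\mu/2}$ blocks. By Theorem~\ref{th:descent}, on $\mathcal E$ the value rises by at most $n^{1.5\mu}L_{max}\le Mn^{-\mu}E_*$ within any epoch.

Consider the first $J=\lceil E_*^{-1}\log^3n\rceil$ epochs. They contain at most $n/L_{max}\le n^2$ steps, and $f\le f(x_0)+1$ throughout them. Epochs are good independently of one another. By Lemma~\ref{lem:good}, with high probability any $\lceil\log^2n\rceil$ consecutive epochs among these include a good one.

Suppose the first $J'\le J$ epochs contain no quiet segment. Let the good epochs among them have starting values $f_1,\dots,f_N$ and drops $\Delta_1,\dots,\Delta_N$. Then $J'\le(N+1)\lceil\log^2n\rceil$. Theorem~\ref{th:amplify} gives $\Delta_i\ge E_*$, and the rise between two successive good epochs is $o(E_*)$. Hence
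\begin{equation}\label{fall}
f_{i+1}\le f_i-\Delta_i/2 .
\end{equation}

\emph{The first bound.} By \eqref{fall} and \textbf{A4}, $N\le1+2(B+1)/E_*$, so $J'<J$. A quiet segment therefore occurs within $n/L_{max}=n^{(3+1/p)/2}$ steps. This is at most $\epsilon^{-3-1/p-\kappa}$, because $(3+1/p)\kappa/4<\kappa$.

\emph{The second bound.} Assume \textbf{A6}. We may take $d\le p$, since otherwise the first bound is at least as strong. Cover the sublevel set by $O(r^{-d})$ balls of radius $r=n^{-1/(2p)}$. Note that $r^2=\Lambda L_{max}$ and $r^{p+1}=L_{max}$.

Classify the $N$ good epochs by a ball containing the first iterate, and by the number $\Delta=2^lE_*\le B+1$ for which $\Delta_i\in[\Delta,2\Delta)$. There are $O(r^{-d}\log n)$ classes. Fix one, let $\bar x$ be the center of its ball, and put
\[
E=n^{2\mu}\Delta\ge n^{4.5\mu}L_{max}/M,\qquad\tau=r^2/E .
\]
Then $2L_{max}\le\tau\le M\Lambda n^{-4.5\mu}$, while a good epoch has duration at least $\Lambda n^{-4\mu}/(MC_1)$. So each epoch of the class has an initial run of duration between $\tau/2$ and $\tau$. The drop of this run is at most $2\Delta+o(E_*)\le E$. The rates of its blocks sum to at most $C_1n^{-4\mu}L_{max}\le n^{-5\mu}E$.

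By Lemma~\ref{lem:scale}, all these runs rescale to paths for the \emph{same} polynomial $P$. By Lemma~\ref{lem:sard}, the starting values of the class lie in $K$ intervals of length $E$. By \eqref{fall}, they are at least $\Delta/2$ apart. So the class has $O(n^{2\mu})$ members, and $N=O(n^{d/(2p)+2\mu}\log n)$.

A quiet segment therefore occurs within $n^{1+d/(2p)+3\mu}$ steps. This is at most $\epsilon^{-2-d/p-\kappa}$, because
\[
(2+\kappa/2)\big(1+d/(2p)+3\mu\big)\le2+d/p+3\kappa/4+7.5\mu<2+d/p+\kappa .\qedhere
\]
\end{proof}

From now on, fix a $C^\infty$ function $\omega$ with $0\le\omega'\le1$, such that $\omega(u)=u$ for $u\le1$ and $\omega'(u)=0$ for $u\ge2$.

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Put $\hat f=f(x_0)+1+\omega(f-f(x_0)-1)$. It equals $f$ on $\{f\le f(x_0)+2\}$ and is constant outside a bounded set. So it satisfies \textbf{A1}, \textbf{A2}, \textbf{A4} and \textbf{A6}. Run SGD-HLRS on $\hat f$ with the same noise until the first exit from $\{f\le f(x_0)+1\}$, and afterwards with noise uniform on the sphere of radius $Q$. This preserves \textbf{A3}, and preserves \textbf{A5} with the constant $\min\{\sigma^2,Q^2/d\}$. By Theorem~\ref{th:main}, the required point is reached before that exit, so it is also an iterate for $f$.
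\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{ap:lower}
It suffices to take $d=3$, since further coordinates can be given a noiseless quadratic term and started at zero. Write $x=(y,z)\in\R^2\times\R$, $q=\norm y^2$ and $G=4\epsilon$. \emph{Tangential noise} is a unit vector in the $y$-plane, orthogonal to $y$, with a random sign. The evolution of $(q,z)$ will not depend on the signs. A superscript $+$ denotes the value after one step.

\paragraph{Arbitrary rates, with A6.}
Take $f=\norm x^2/2$, tangential noise, and $(q,z)=(1,0)$ initially. Then $q^+=(1-\eta)^2q+\eta^2$. By Cauchy--Schwarz, $1/q^+\le1/q+1$. So the squared gradient norm after $t$ steps is at least $1/(t+1)$. Since $f$ is convex, \textbf{A5} holds.

\paragraph{Arbitrary rates, without A6.}
Let $\chi$ be smooth, with $0\le\chi'\le1/8$, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[10,\infty)$. For a large constant $A$, put $r=AG^{1/p}$ and $N=1/(Gr)$. Define
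\[
F(y,z)=\tfrac12\norm y^2-N\omega(z/N)+2\chi(\norm y^2)\sin z,\qquad f(x)=Gr\,F(x/r).
\]
For $2\le j\le p+1$, the $j$-th derivative of $f$ is $O(Gr^{1-j})=O(1)$. For large $A$, the Hessian has norm below $\sqrt\epsilon/4$, so \textbf{A5} holds. Use tangential noise, and work in the coordinates $x/r$, starting from $(q,z)=(1,0)$. Then \textbf{A4} holds with $B=3$.

We have $\nabla_yF=\lambda y$ with $\lambda\in[1/2,3/2]$. Also $\partial_zF=-1$ when $q\le1$ and $z\le N$. So $\norm{\nabla f}\ge G/2>\epsilon$ as long as $z\le N$. In that region, with $h=\eta G/r\le1/10$,
\[
q^+=(1-h\lambda)^2q+h^2/G^2,\qquad z^+=z+h\big(1-2\chi(q)\cos z\big).
\]
To pass $N$, the coordinate $z$ must cross at least $N/7$ intervals $[2\pi j-1,2\pi j+1]$. It can enter such an interval from below by at most $0.3$. Inside, $\cos z>1/2$, so $z$ increases only when $q<10$, and then by at most $h$. Hence the sum of $h$ over the steps with $q<10$ must reach $N/7$.

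On the other hand, Cauchy--Schwarz gives $1/q^+\le1/q+9G^2/4$ at every step. If $q<10$ and $h\ge60G^2$, then $q^+\ge q+30h$, and so $1/q^+\le1/q-h/5$. Since $1/q$ starts at $1$ and stays positive, over $T$ steps
\[
\sum_{q<10}h\le60G^2T+5\big(1+9G^2T/4\big)\le5+72G^2T .
\]
Therefore $T=\Omega(N/G^2)=\Omega(\epsilon^{-3-1/p})$.

\paragraph{Conventions for the remaining rows.}
Take $\ell=1/G$ for the left column and $\ell=1$ for the right column. In the latter case, add to $f$ a fixed smooth nonnegative function that vanishes for $\norm x\le2$ and equals $5$ for $\norm x\ge3$. This gives \textbf{A6}, and changes nothing in the region $\mathcal R=\{q\le1,\ 0\le z\le\ell\}$. In both examples below, \textbf{A4} holds and each derivative of order at least two is bounded independently of $\epsilon$.

\paragraph{Rates with $\eta_t\le K\eta_s$ for $s\le t$.}
Put $a=G^{1/3}$, $\lambda=a^2+\omega(z^2)\le3$, and
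\[
f=-G\ell\,\omega(z/\ell)+\tfrac12\lambda\,\omega(q).
\]
Use tangential noise when $q\le2a^2$, and no noise otherwise. Start at $(q,z)=(a^2,0)$. In $\mathcal R$,
\[
q^+=(1-\eta\lambda)^2q+\eta^2\mathbf 1\{q\le2a^2\},\qquad z^+=z+\eta\big(G-z\omega'(z^2)q\big).
\]
The conditions $q\le1$ and $z\ge0$ are preserved, so the iterates can leave $\mathcal R$ only through $z>\ell$.

There is no $\epsilon$-FOSP in $\mathcal R$. Indeed, if $|\partial_zf|<G/2$, then $0<z\le\sqrt2$ and $q\ge G/(2z)$. Since $\lambda\ge\max\{a^2,z^2/2\}$ there,
\[
\norm{\nabla_yf}^2=\lambda^2q\ge\frac{a^3z}{\sqrt2}\cdot\frac G{2z}>\frac{G^2}4 .
\]

While $\eta\ge4a^4$, the conditions $q\ge a^2$ and $z\le a$ are preserved. To see this, note that they imply $\lambda\le2a^2$. If $q\le2a^2$, then $q^+\ge a^2-4\eta a^4+\eta^2\ge a^2$. If $q>2a^2$, then $q^+\ge q/2\ge a^2$. In both cases $z^+\le(1-\eta a^2)a+\eta a^3=a$.

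From the first rate below $4a^4$ onwards, all rates are at most $4Ka^4$. Then $z$ increases by at most $4Ka^7$ per step. Leaving $\mathcal R$ thus takes $\Omega(\ell G^{-7/3})$ steps, which gives both entries of this row.

\paragraph{Rates in $[L,KL]$.}
Take $f=q/2-G\ell\,\omega(z/\ell)$, tangential noise, and $(q,z)=(1,0)$ initially. The recursion $q^+=(1-\eta)^2q+\eta^2$ preserves $L/2\le q\le1$. If $L>2\epsilon^2$, the gradient norm exceeds $\epsilon$ at every step. Here, for $\ell=1$, we let the added function depend on $z$ alone, vanishing for $|z|\le2$ and equal to $5$ for $|z|\ge3$. Then \textbf{A6} still holds, and the recursion for $q$ is valid for all $z$.

If $L\le2\epsilon^2$, then $z$ increases by at most $2K\epsilon^2G$ per step, and the gradient norm is at least $G$ until $z>\ell$. This takes $\Omega(\ell\epsilon^{-3})$ steps, which gives both entries of the first row. \qed

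\end{document}
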